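\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of the Bias Bound for Peer Influence\\ Adjusting for Latent Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares estimator of peer influence that controls for latent homophily with the spectral embedding of a random dot product graph. Nath, Warren and Paul bound its bias by $(\log n)^{2c}/(n\theta_n)$, $c>1$, plus two further terms, where $n\theta_n$ is the order of the average degree. We give a short proof of the sharper bound $\log n/(n\theta_n)$ under a weaker sparsity condition. The only outside results it needs are the inequalities of Bernstein and Weyl. It works with the projection onto the embedding, so it uses no row-wise eigenvector bound, no alignment of latent positions, and no decomposition of posterior covariances. The original argument tacitly requires that the regressors not be asymptotically collinear. We state this requirement, and we show by an example that the theorem is false when it is omitted.
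\end{abstract}

\section{Introduction}

People who are linked in a social network tend to have similar outcomes. They may have influenced one another, or they may have chosen one another because of unobserved traits that also drive the outcome. Observational data cannot separate these explanations without further assumptions \citep{shalizi2011}. One remedy is to estimate the latent traits from the network and include the estimates in the regression. \citet{mcfowland2023} analyzed this remedy for block models and continuous latent space models.

\citet{nath2022} treated the random dot product graph (RDPG) with sparsity factor $\theta_n$, estimating the latent positions by adjacency spectral embedding (ASE). Their main theorem (Theorem 1) states that if $n\theta_n=\omega((\log n)^{4c})$ with $c>1$, then the least squares estimator of the peer influence parameter $\rho$ satisfies
\begin{equation}\label{original}
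\EE[\hat\rho_n-\rho\mid A]=O\left(\frac{(\log n)^{2c}}{n\theta_n}+\frac1{n^{c'}}+\frac{(\log n)^c}{n^c(n\theta_n)^{1/2}}\right),
\end{equation}
where $A$ is the adjacency matrix and $c'>0$. Their proof uses two lemmas of McFowland and Shalizi to write the covariance between the peer average and the omitted term through posterior covariances of the latent positions. It then applies the uniform row-wise error bound of \citet{rubin2022}, a substantial theorem in its own right. Finally, it expands each covariance according to whether that bound holds.

We replace all three steps. Least squares sees the embedding only through its column space, so the bias is governed by a single vector, the part of the homophily effect orthogonal to that space. A one-line identity shows that this vector is linear in the edge noise, up to a second-order remainder. The linear part is nearly orthogonal to any regressor that is independent of the edges. The peer average does depend on the edges, but a second one-line identity reduces it to an estimate already used for the remainder.

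One qualification is needed. A regression bias is a covariance multiplied by an inverse Gram matrix, and the proof in \citet{nath2022} bounds only the covariance. Read with no condition on the Gram matrix, \eqref{original} is false (Proposition~\ref{counter}). We therefore bound the sample covariance with no such condition, and bound the bias with the Gram factor displayed (Theorem~\ref{main}). When that factor is bounded, as the original proof presupposes, we obtain \eqref{original} with a better rate and for sparser graphs.

Several ingredients have precedents. The linearization of the ASE in the edge noise underlies the limit theorems of \citet{athreya2016} and \citet{rubin2022}. The closest earlier idea is that of \citet{le2022}, who showed that the eigenspace error is especially small along fixed directions and used this to bound regression bias for a fixed design. See also \citet{cai2022} and \citet{hayes2022}. Applying matrix concentration with degree weights follows \citet{oliveira2009}, and we inflate the degrees as in \citet{qin2013}. For related peer effect models, \citet{chang2024} and \citet{hayes2026} develop limit theory, a different goal from ours. Our contribution is the short route to the conditional bias, including the regressors that depend on $A$, with no minimum degree assumption.

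\section{Methods}

\subsection{Statistical problem setup}

Let $X\in\mathbb R^{n\times d}$ have rows $X_i$ with $\|X_i\|\le1$ and $X_i^TX_j\ge0$. For $0<\theta_n\le1$, put $U=\theta_n^{1/2}X$ and $P=UU^T$. The matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent $\mathrm{Bernoulli}(P_{ij})$ variables. Let $D=\diag(d_1,\dots,d_n)$ hold the degrees and let $L=D^{-1}A$, with a zero row at any isolated node. Thus $DL=A$ always. The responses follow
\begin{equation}\label{model}
Y_s=\alpha_01_n+\alpha_1Y_{s-1}+\rho LY_{s-1}+Z\gamma+U\beta+V_s,\qquad s=1,\dots,t,
\end{equation}
where $Z\in\mathbb R^{n\times p}$ holds the observed covariates. The quantities $t,d,p,\alpha_0,\alpha_1,\rho,\gamma$ are fixed. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standing assumptions are the following.
\begin{itemize}
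\item[(A1)] $X^TX\succeq\lambda nI_d$ for a constant $\lambda>0$.
\item[(A2)] $\|\beta\|=O(\theta_n^{-1/2})$.
\item[(A3)] The pair $(Z,Y_0)$ is independent of $A$, and its entries have uniformly bounded second moments. The errors $V_{i,s}$ are iid with mean $0$ and fixed variance $\sigma^2$, and are independent of $(A,Z,Y_0)$.
\end{itemize}
Here $X$ is a parameter, and the law of $(Z,Y_0)$ may depend on it arbitrarily. We also allow $X$ to be random. In that case the model and (A3) are understood conditionally on $X$, and (A1) need only hold with probability $1-O(n^{-k})$ for every $k$. By Hoeffding's inequality, this covers iid positions with a nonsingular second moment matrix.

\subsection{Bias of the homophily-adjusted estimator}

The ASE is $\hat U=Q\Sigma^{1/2}$, where $\Sigma$ holds the $d$ largest singular values of $A$ and $Q$ the corresponding singular vectors. Let $\Pi$ be the orthogonal projection onto the column space of $\hat U$, and set
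\[
N=I-\Pi,\qquad W=[\,1_n\quad Y_{t-1}\quad LY_{t-1}\quad Z\,].
\]
The estimator $\hat\rho_n$ is the coefficient of $LY_{t-1}$ in the least squares regression of $Y_t$ on $[\,W\ \ \hat U\,]$. The coefficients of $W$ in this regression are $(W^TNW)^{-1}W^TNY_t$. So if $g$ denotes the third column of $(W^TNW/n)^{-1}$, then
\begin{equation}\label{ols}
\hat\rho_n-\rho=\tfrac1n\,g^TW^TNU\beta+\tfrac1n\,g^TW^TNV_t .
\end{equation}
For a random scalar, vector or matrix $x$, write $\|x\|_A=(\EE[\|x\|^2\mid A])^{1/2}$. We measure collinearity by $K_n=\|g\|_A$, with $\|g\|=\infty$ when $W^TNW$ is singular.

\begin{thm}\label{main}
Assume (A1)--(A3) and $n\theta_n=\omega(\log n)$. For every $k>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-n^{-k}$,
\begin{equation}\label{cov}
\left\|\tfrac1nW^TNU\beta\right\|_A\le C\,\frac{\log n}{n\theta_n}
\end{equation}
and, if $K_n<\infty$,
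\begin{equation}\label{bias}
\big|\EE[\hat\rho_n-\rho\mid A]\big|\le C\,K_n\,\frac{\log n}{n\theta_n}.
\end{equation}
In particular, when $K_n=O(1)$, the bound \eqref{original} holds for all $c>1$ and $c'>0$.
\end{thm}

Compared with \eqref{original}, the first term has a single logarithm, the other two terms are absent, and the required degree drops from $(\log n)^{4c}$ to $\log n$. Our assumptions relate to those of \citet{nath2022} as follows.
\begin{enumerate}
\item \textbf{Network model:} (A1) says that the graph really has dimension $d$. The embedding theorem invoked in the original proof needs it too. Individual expected degrees may be arbitrarily small.
\item \textbf{Outcome model:} (A2) is the scaling adopted at the end of the original proof. (A3) spells out that the covariates, initial responses and errors are exogenous. Only second moments are used, and the rows of $(Z,Y_0)$ may be dependent.
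\item \textbf{Design:} $\|g\|$ is at most the reciprocal of the smallest eigenvalue of $W^TNW/n$, so $K_n=O(1)$ is a moment form of the usual no-multicollinearity condition. If one knows only that $\|g\|\le K$ with probability near one, the same proof bounds $|\EE[(\hat\rho_n-\rho)1\{\|g\|\le K\}\mid A]|$ by $CK\log n/(n\theta_n)$.
\end{enumerate}

\subsection{Result on collinear designs}

The factor $K_n$ cannot be removed from \eqref{bias}, even for dense graphs and designs of full rank.

\begin{prop}\label{counter}
There is a model satisfying (A1)--(A3), with $d=2$, $t=2$, $\theta_n=1/2$, $\sigma>0$ and $n$ a multiple of $4$, in which the following holds with probability tending to one. Given $A$, the design $[\,W\ \ \hat U\,]$ always has full column rank, and $\EE[\hat\rho_n-\rho\mid A]\ge1/2$.
\end{prop}

The example has two disconnected communities. There the peer average is a better proxy for community membership than the embedding is, and it absorbs the homophily effect. Asymptotic collinearity of peer averages has been studied for the simultaneous linear-in-means model by \citet{hayes2024} and \citet{wang2025}. \citet{tseng2026} notes the need for a non-collinearity margin in a scalar measurement error model of homophily. Proposition~\ref{counter} exhibits the phenomenon for $\hat\rho_n$ itself. It plays no part in the proof of Theorem~\ref{main}. Both proofs are in the Appendix.

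\section{Discussion}

The original proof controls the estimated position of every node, whereas the bias depends only on the $p+3$ inner products in \eqref{cov}. Bounding these directly is what removes the row-wise theory, along with its extra logarithms. We have kept $d$ known and $t$ fixed, as in the original theorem. The bias-corrected and probit estimators of \citet{nath2022} are not treated here.

\appendix
\section{Appendix}

\subsection{Proof of the bias bound}

We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on $k$ and the constants of the model. ``With high probability'' means with probability at least $1-n^{-k}$ for large $n$. Since $k$ is arbitrary, we may intersect polynomially many such events. Put
\[
\ell=\log n,\qquad \delta=n\theta_n,\qquad E=A-P,\qquad m_i=\ell+\sum_jP_{ij},\qquad M=\diag(m_i).
\]
As $0\le X_i^TX_j\le\|X_i\|$, (A1) gives $\|X_i\|\sum_jX_i^TX_j\ge\sum_j(X_i^TX_j)^2\ge\lambda n\|X_i\|^2$, so $m_i\ge\lambda\delta\|X_i\|$. Hence, for large $n$,
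\begin{equation}\label{m}
\lambda nP_{ij}\le m_i\le2\delta\qquad\text{for all }i,j.
\end{equation}

We use Bernstein's inequality in the form of \citet[Theorem 1.6]{tropp2012}. Let $S_r$ be independent, mean zero $a\times b$ matrices with $\|S_r\|\le R$, and suppose $\sum_r\EE S_rS_r^T$ and $\sum_r\EE S_r^TS_r$ have norm at most $v$. Then
\[
\PP\Big(\Big\|\sum_rS_r\Big\|\ge x\Big)\le(a+b)\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
\]
For $a,b\le n$, this gives $\|\sum_rS_r\|\lesssim\sqrt{v\ell}+R\ell$ with high probability.

\begin{lem}\label{bern}
For deterministic $F\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, with high probability,
\[
\text{(i) }\|M^{-1/2}E\|\lesssim\sqrt\ell,\qquad
\text{(ii) }\|(M-D)M^{-1/2}\|\lesssim\sqrt\ell,\qquad
\text{(iii) }\|FEh\|\lesssim\ell\,\|F\|_F\|h\|.
\]
\end{lem}

\begin{proof}
The diagonal of $E$ has norm at most $1$ and can be ignored in each bound.

(i) Sum $E_{ij}M^{-1/2}J_{ij}$ over $i<j$, where $J_{ij}$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Here $R=\ell^{-1/2}$. The two variance matrices are diagonal, with $i$th entries at most $\sum_jP_{ij}/m_i\le1$ and, by \eqref{m}, $\sum_jP_{ij}/m_j\le1/\lambda$.

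(ii) We have $d_i-m_i=\sum_jE_{ij}-\ell$. Take $R=1$ and $v=m_i$, and note that $\ell\le\sqrt{m_i\ell}$.

(iii) For each row $u^T$ of $F$, sum $E_{ij}(u_ih_j+u_jh_i)$ over $i<j$, with $R^2=v=2\|u\|^2\|h\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
First let $X$ be fixed. The vector $\xi=U\beta$ has bounded entries by (A2). It lies in the range of $P/\delta$, whose nonzero eigenvalues are at least $\lambda$. So there are deterministic vectors $h,h'$ with
\[
\delta\xi=Ph,\qquad \delta h=Ph',\qquad \|h\|,\|h'\|\lesssim\sqrt n .
\]
Put $e=Eh$. We work on the event that Lemma~\ref{bern} holds for this $h$ and the finitely many matrices $F$ used below.

Let $G$ be either $M^{-1}$ or $I/\delta$. By \eqref{m}, $G\preceq2M^{-1}$ and $\|PG\|_F\le2/\lambda$. Splitting $A=P+E$ and using (iii) and (i),
\begin{equation}\label{key}
\|AGe\|\le\|PGEh\|+2\|M^{-1/2}E\|^2\|h\|\lesssim\ell\sqrt n .
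\end{equation}

\emph{Step 1: $\delta N\xi$ is close to $-e$.}
By (i) and \eqref{m}, $\|E\|^2\lesssim\delta\ell=o(\delta^2)$. Weyl's inequality for singular values, $|\sigma_j(A)-\sigma_j(P)|\le\|E\|$, gives
\[
\sigma_{d+1}(A)\le\|E\|<\lambda\delta/2\le\sigma_d(A).
\]
Hence $NA=NAN$, $\|NA\|\le\|E\|$ and $\|NP\|\le2\|E\|$. Now
\begin{equation}\label{resid}
\delta N\xi=N(A-E)h=-e+r,\qquad r=\Pi e+(NA)(NP)h'/\delta .
\end{equation}
Since $\|\Pi e\|\le\|Ae\|/\sigma_d(A)$, the bound \eqref{key} with $G=I/\delta$ yields
\[
\|r\|\lesssim\|Ae\|/\delta+\|E\|^2\|h'\|/\delta\lesssim\ell\sqrt n .
\]

\emph{Step 2: $e$ is nearly orthogonal to the regressors.}
The rows of $L$ are nonnegative and sum to at most $1$. By Minkowski's inequality and induction in \eqref{model}, every entry of $Y_s$ and of $LY_s$ has bounded $\|\cdot\|_A$ norm. Thus $\|Y_s\|_A$, $\|LY_s\|_A$ and $\|W\|_A$ are all $\lesssim\sqrt n$.

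Because $DL=A$,
\[
e^TLY_s=(AM^{-1}e)^TY_s+\big((M-D)M^{-1}e\big)^TLY_s .
\]
Both vectors in parentheses are functions of $A$ of norm $\lesssim\ell\sqrt n$, the first by \eqref{key} and the second by (ii) and (i). Therefore $\|e^TLY_s\|_A\lesssim\ell n$.

Next let $u$ be one of $1_n,\xi,Y_0,V_1,\dots,V_{t-1}$ or a column of $Z$, and take $F=(\EE uu^T)^{1/2}$. Since $u$ is independent of $A$ and $\|F\|_F^2=\EE\|u\|^2\lesssim n$, part (iii) gives $\|e^Tu\|_A=\|Fe\|\lesssim\ell n$.

Multiplying \eqref{model} by $e^T$, we now get $\|e^TY_s\|_A\lesssim\ell n$ for $s<t$ by induction. This covers every column of $W$, so $\|W^Te\|_A\lesssim\ell n$.

\emph{Step 3: conclusion.}
By \eqref{resid},
\[
\delta\,\|W^TN\xi\|_A\le\|W^Te\|_A+\|W\|_A\|r\|\lesssim\ell n,
\]
which is \eqref{cov}. Given $(A,W)$, the last term of \eqref{ols} has mean zero and variance $\sigma^2g_3/n$. When $K_n<\infty$, it is therefore integrable with mean zero given $A$. The Cauchy--Schwarz inequality applied to the other term gives \eqref{bias}.

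Finally, let $X$ be random. We have shown that $\EE[\|W^TN\xi/n\|^2\mid A,X]\lesssim(\ell/\delta)^2$ outside an event $\mathcal B$ of probability at most $n^{-k-2}$. On $\mathcal B$ this quantity is still $\lesssim1$, because $\|N\xi\|\lesssim\sqrt n$ and the moment bound on $W$ always hold. By Markov's inequality, $\PP(\mathcal B\mid A)\le n^{-2}\le(\ell/\delta)^2$ with probability at least $1-n^{-k}$. Averaging over $X$ given $A$ proves \eqref{cov}, and \eqref{bias} follows as before.
\end{proof}

\subsection{Proof of the result on collinear designs}

\begin{proof}[\textbf{Proof of Proposition \ref{counter}}]
Split the nodes into blocks $B_1,B_2$ of size $n/2$. Let $X_i$ be the $j$th unit vector of $\mathbb R^2$ for $i\in B_j$, and let $\theta_n=1/2$. Take $\xi=U\beta=1_{B_1}$, $\alpha_0=\rho=0$, $\alpha_1=1$, and no covariates. Fix $\tau\in\{\pm1\}^n$ summing to zero on each block. Let $Y_0=\varepsilon\tau$ and let the errors be uniform on $[-\varepsilon^2,\varepsilon^2]$, for a constant $\varepsilon\in(0,1/10]$ chosen below. Then
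\[
Y_1=\xi+z,\qquad Y_2=Y_1+\xi+V_2,\qquad z=\varepsilon\tau+V_1,\qquad\|z\|_\infty\le2\varepsilon .
\]
Put $a_j=N1_{B_j}$. With probability tending to one, no node is isolated and, for $j=1,2$ and an absolute constant $C_0$,
\begin{equation}\label{facts}
\|E\|\le C_0\sqrt n,\qquad|\tau^Ta_j|\lesssim\log n,\qquad\min_\mu\sum_{i\in B_j}(d_i-\mu)^2\ge n^2/32 .
\end{equation}
The first is the standard norm bound for symmetric matrices with independent, bounded, centered entries \citep[Corollary 4.4.8]{vershynin2018}, the diagonal adding at most $1/2$. The second follows from \eqref{resid} and Lemma~\ref{bern}(iii), applied with $1_{B_j}$ in the role of $\xi$. For the third, at $\mu=\EE d_i$ the sum has uncorrelated terms, mean $(1+o(1))n^2/16$ and variance $O(n^3)$. Minimizing over $\mu$ subtracts a nonnegative quantity of mean $O(n)$, so the inequalities of Chebyshev and Markov give the claim. Fix such an $A$, with $n$ large. All bounds below hold for every value of $V_1$.

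By Weyl's inequality, each block of $A$ has one eigenvalue $\mu_j=n/4+O(\sqrt n)$, and its other eigenvalues are $O(\sqrt n)$. So $\Pi$ projects onto the leading eigenvectors of the two blocks. Hence $a_j$ is supported on $B_j$, and $(A-\mu_jI)a_j=(A-\mu_jI)1_{B_j}$ has entries $d_i-\mu_j$ there. As $\|A-\mu_jI\|\le n$, \eqref{facts} gives $\|a_j\|^2\ge1/32$.

Since $P\tau=0$, we have $\|\Pi\tau\|\le\|E\tau\|/\sigma_2(A)=O(1)$. It follows that $\|Nz\|\ge\varepsilon\sqrt n/2$ and
\[
|a_j^TNz|=|a_j^Tz|\le O(\log n)+\varepsilon^2\sqrt n\,\|a_j\|\le\tfrac14\|a_j\|\,\|Nz\| .
\]
Also $a_1\perp a_2$. So the Gram matrix of $a_1,a_2,Nz$, scaled to unit length, has all eigenvalues at least $1/2$. In particular, $N1_n=a_1+a_2$ and $NY_1=a_1+Nz$ are linearly independent.

Let $T$ project onto the orthogonal complement of the columns of $[\,1_n\ \ Y_1\ \ \hat U\,]$. For some real $x,y$,
\[
T\xi=N\xi-xN1_n-yNY_1=(1-x-y)a_1-xa_2-yNz .
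\]
Thus $\|T\xi\|^2\ge\frac1{64}\big((1-x-y)^2+x^2+y^2\big)\ge\frac1{192}$, and $\|T\xi\|\ge1/14$.

On the other hand, $D=\frac n4I+\diag(E1_n)$, so $\frac n4Lz=Az-\diag(E1_n)Lz$. Using $\|NA\|\le\|E\|$ and $\|Lz\|_\infty\le\|z\|_\infty$,
\[
\|TLz\|\le\|NLz\|\le\tfrac4n\cdot2\|E\|\sqrt n\,\|z\|_\infty\le16C_0\varepsilon .
\]
Choose $\varepsilon$ so that this is at most $1/42$. No edge joins the blocks, so $L\xi=\xi$, and $w=TLY_1=T\xi+TLz$ has norm at least $1/21$. The design therefore has full rank, and
\[
\hat\rho_n=\frac{w^TY_2}{\|w\|^2}=1-\frac{w^TTLz}{\|w\|^2}+\frac{w^TV_2}{\|w\|^2}.
\]
The second term is at most $1/2$ in absolute value. The third is bounded and has mean zero given $(A,V_1)$. Hence $\EE[\hat\rho_n\mid A]\ge1/2$, while $\rho=0$.
\end{proof}

\end{document}
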